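# Optimal Sample Weights for Empirical Risk Minimization under Long-Range Dependence: One Profile and an Explicit Pathwise Constant for Every Chaos Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest iterated-logarithm constant that sample weighting can achieve in empirical risk minimization on long-memory Gaussian-subordinated data. Let the covariance decay with index $\alpha$, and let the loss gradient have Wiener-chaos rank $m<1/\alpha$. We first obtain the almost-sure cluster set of the learning curve for a class of triangular, possibly data-dependent, weights. The Gaussian input may be vector-valued, and no spectral condition is imposed. We then prove that the symmetric beta density with parameter $(1+\alpha)/2$ is the unique optimal weight profile at every rank, and we evaluate the optimal constant in closed form. No deterministic array of nonnegative weights, however irregular, guarantees a smaller constant. At rank one, in a family with an unknown input level, the lower bound extends to all learning algorithms. The key step is a sharp inequality for Riesz potentials on an interval.

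## 1. Introduction

When training data form a time series with slowly decaying correlations, neighbouring observations carry much of the same information, and equal weights need not use the sample well. Moldavskaya (2026b) measured the effect of reweighting on empirical risk minimization (ERM) through the constant in a law of the iterated logarithm (LIL).

In that work the data are functions of a finite window of a scalar Gaussian sequence whose covariance $\rho$ is regularly varying with index $-\alpha$. The loss gradient has chaos rank $m<1/\alpha$. The weights are regularly varying with index $-\kappa$, where $2\kappa+\alpha m<1$. The main result (Theorems 4.3 and 6.2 there) is

$$
\limsup_{n\to\infty}\frac{\|\widehat\theta_n-\theta_0\|}{(2\rho(n)\log\log n)^{m/2}}=M\,\mathcal W_{m,\alpha}(\kappa)\qquad\text{a.s.},\tag{1.1}
$$

where $M$ does not depend on the weights. For $m\ge2$ it requires spectral assumptions, and $\mathcal W_{m,\alpha}(\kappa)$ is the value of a variational problem. The best $\kappa$ is shown to be positive for $m=1$ and is explored numerically for $m\ge2$. Triangular arrays, data-dependent weights and vector-valued inputs are left open.

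We ask how small the constant in (1.1) can be when the weights are chosen freely at each sample size. The answer is given by

$$
w_\alpha(x):=\frac{\{x(1-x)\}^{(\alpha-1)/2}}{\mathrm B\bigl(\frac{1+\alpha}2,\frac{1+\alpha}2\bigr)},\qquad
E_\alpha:=\frac{\Gamma(1+\alpha)\,\Gamma\bigl(\frac{1-\alpha}2\bigr)}{\Gamma\bigl(\frac{1+\alpha}2\bigr)}.
$$

Both objects are classical. They are the equilibrium density and the energy of $[0,1]$ for the kernel $|x-y|^{-\alpha}$ (Pólya and Szegő, 1931). The density $w_\alpha$ is also the limiting shape of the best linear unbiased estimator of a long-memory mean (Adenstedt, 1974; see the survey by Ginovyan, 2026). This makes it the natural candidate at rank one. At rank $m$, however, the variance involves the kernel $|x-y|^{-\alpha m}$ and points to $w_{\alpha m}$. We show that the pathwise optimum remains $w_\alpha$.

Unweighted LILs in this regime go back to Taqqu (1977) and Mori and Oodaira (1986, 1987). The weighted LIL behind (1.1) is due to Moldavskaya (2026a), whose Remark 1.1 notes the lack of closed-form constants for $m\ge2$. Later work gives spectral enclosures at rank two (Moldavskaya, 2026c) and an explicit limit as $m\to\infty$ (Moldavskaya, 2026d). Both papers concern power weights.

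Our results are the following.

1. **An exact LIL for general weight profiles** (Theorems 4.3 and 4.4). It holds on one event of probability one for all regular triangular arrays, so the weights may depend on the data. It allows vector-valued input, needs no spectral condition, and contains (1.1).

2. **The optimal profile and its constant** (Theorem 5.2). For the weights
$$
w^\star_{n,t}\propto\bigl\{t\,(n-t+n/\log n)\bigr\}^{(\alpha-1)/2},\qquad 1\le t\le n,\tag{1.2}
$$
and every rank $m<1/\alpha$,
$$
\limsup_{n\to\infty}\frac{\|\widehat\theta_n-\theta_0\|}{(2\rho(n)\log\log n)^{m/2}}=M\,E_\alpha^{m/2}\qquad\text{a.s.}\tag{1.3}
$$
Every other profile, including every power profile, gives a strictly larger constant.

3. **Optimality among all deterministic weights** (Theorem 6.2). No deterministic array of nonnegative weights satisfies an almost-sure bound with a smaller constant.

4. **Optimality among all algorithms at rank one** (Theorem 6.4). For standard inputs with an unknown level, no estimator improves on (1.3) on a set of levels of positive Lebesgue measure.

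Section 2 sets up the model. Sections 3 and 4 prove the LILs for the score and the learned parameter. Sections 5 and 6 solve the weighting problem. Section 7 gives examples, and Section 8 describes the scope of the results.

## 2. Weighted empirical risk minimization with general weights

### 2.1. Learning model

Let $\{X_t\}_{t\in\mathbb Z}$ be a centered stationary Gaussian sequence in $\mathbb R^d$ with $X_0\sim N(0,I_d)$, and put $\Omega(h):=\mathbb E[X_hX_0^\top]$. The observations are $Z_t=\Phi(X_t)$, with $\Phi$ measurable. A loss $\ell(\theta;z)$, $\theta\in\Theta\subset\mathbb R^p$, defines the risk $R(\theta):=\mathbb E\,\ell(\theta;Z_0)$.

A *weight array* is a family $w_{n,t}\ge0$, $1\le t\le n$, with $\sum_tw_{n,t}=1$. The estimator $\widehat\theta_n$ is a measurable minimizer over $\Theta$ of $\sum_tw_{n,t}\ell(\theta;Z_t)$.

We write $|\cdot|$ for Euclidean and operator norms. Errors are measured in an arbitrary fixed norm $\|\cdot\|$ on $\mathbb R^p$.

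### 2.2. Loss gradient and Wiener-chaos rank

Let $\theta_0$ minimize $R$, and put
$$
g(x):=\nabla_\theta\ell(\theta_0;\Phi(x)),\qquad S_n:=\sum_{t=1}^nw_{n,t}\,g(X_t).
$$
Under the assumptions below, $g$ is centered and belongs to $L^2$ of the standard Gaussian measure. If $g=\sum_{\mathbf k}c_{\mathbf k}H_{\mathbf k}$ is its Hermite expansion, then
$$
G(u):=\mathbb E\,g(X_0+u)=\mathbb E\bigl[g(X_0)e^{u\cdot X_0-|u|^2/2}\bigr]=\sum_{\mathbf k}c_{\mathbf k}u^{\mathbf k}.\tag{2.1}
$$
The chaos rank $m\ge1$ is the lowest degree occurring in this series, and $G_m$ denotes the part of degree $m$. The $m$th chaos component of $g(X_t)$ is the Wick polynomial ${:}G_m(X_t){:}$.

We use three standard facts (Janson, 1997; for the first, see also Arcones, 1994).

- If $F_1,F_2\in L^2$ have no chaos components of order below $j$, then
$$
|\mathbb E[F_1(X_s)F_2(X_t)]|\le|\Omega(t-s)|^j\,\|F_1\|_2\|F_2\|_2.\tag{2.2}
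$$
- In the $m$th chaos, $\|F\|_q\le(q-1)^{m/2}\|F\|_2$ for $q\ge2$.
- There is a homogeneous polynomial $\Upsilon$ of degree $m$ on $d\times d$ matrices such that, for centered jointly Gaussian vectors $\xi,\eta$,
$$
\mathbb E\bigl[{:}G_m(\xi){:}\cdot{:}G_m(\eta){:}\bigr]=\Upsilon\bigl(\mathbb E[\xi\eta^\top]\bigr).\tag{2.3}
$$

### 2.3. Probabilistic assumptions

**(P1) Long memory.** As $h\to\infty$, $\Omega(h)=\rho(h)(\Sigma+o(1))$. Here $\Sigma$ is symmetric positive semidefinite, and $\rho$ is regularly varying with index $-\alpha\in(-1,0)$. We take $\rho$ to be even and positive on $\mathbb Z$, so that $|\Omega(h)|\le C\rho(h)$ for all $h$.

**(P2) Nondegenerate leading chaos.** We have $\alpha m<1$, and the polynomial map $\mathcal J(u):=G_m(\Sigma^{1/2}u)$ is not identically zero.

For $n\ge3$, put $L_n:=2\log\log n$ and $\delta_n:=(\rho(n)L_n)^{1/2}$.

**Remark 2.1 (Scalar finite windows).** Let $\xi_t$ be a scalar stationary standard Gaussian sequence with covariance asymptotic to $\rho$. Choose a matrix $N$ such that $X_t=N(\xi_t,\dots,\xi_{t-r})^\top$ is standard normal and determines the window. Then (P1) holds with $\Sigma=\mathbf b\mathbf b^\top$, where $\mathbf b=N(1,\dots,1)^\top$. Moreover, $\mathcal J(u)=(u\cdot\mathbf b/|\mathbf b|)^mG_m(\mathbf b)$. Since $\mathbb E[g(X_0)H_m(\xi_h)]=m!\,G_m(\mathbb E[X_0\xi_h])$, the vector $G_m(\mathbf b)$ is the low-frequency coefficient of Moldavskaya (2026b). That model is therefore a special case of ours.

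### 2.4. Learning assumptions

**(L1) Identifiability.** $\Theta$ is compact, and $\theta_0$ is an interior point and the only minimizer of $R$.

**(L2) Smoothness and envelope.** The loss is $C^2$ in $\theta$ on a ball $\Theta_0\subset\operatorname{int}\Theta$ centered at $\theta_0$. For some $\Xi\in L^2$, the number $\Xi(x)$ bounds the size and the Lipschitz constant of $\ell(\cdot;\Phi(x))$ on $\Theta$, and those of its Hessian on $\Theta_0$. These conditions are required for almost every $x$.

**(L3) Curvature.** $V:=\nabla^2R(\theta_0)$ is positive definite.

These follow from the learning assumptions of Moldavskaya (2026b). Conditions (P1), (P2) and (L1)–(L3) are in force throughout. Define
$$
\mathcal C:=\{-V^{-1}\mathcal J(u):|u|\le1\},\qquad M:=\max_{z\in\mathcal C}\|z\|>0.
$$

## 3. Functional LIL for the learning score

### 3.1. Kernels and maximal estimates

On $[0,1]$, put
$$
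K(x,y):=|x-y|^{-\alpha},\qquad Kf(x):=\int_0^1K(x,y)f(y)\,dy,\qquad\mathcal E(f):=\int_0^1f\cdot Kf.
$$
The form $\mathcal E$ is strictly positive definite on signed measures of finite energy (Landkof, 1972, Chapter I). The limit objects will be indexed by the set of continuous functions
$$
\mathcal B_d:=\{Kf:\ f\in L^\infty([0,1];\mathbb R^d),\ \mathcal E(f)\le1\}.
$$

Fix $\alpha'>\alpha$ and $\gamma$ such that
$$
\max\{\tfrac12,\,1-\tfrac{\alpha(m+1)}2\}<\gamma<1-\tfrac{\alpha'm}2.
$$
In particular, $\alpha'm<1$. Let $K_n(x,y):=\Omega(\lceil nx\rceil-\lceil ny\rceil)/\rho(n)$. Potter's bound and the uniform convergence theorem (Bingham, Goldie and Teugels, 1987) give
$$
|K_n(x,y)|\le C|x-y|^{-\alpha'},\qquad K_n\to K\Sigma\ \text{ uniformly on each set }\{|x-y|\ge\varepsilon\}.\tag{3.1}
$$

We use two subsequences:
$$
N_k:=\lceil e^{k/\log k}\rceil,\qquad n_k:=k^k.
$$
The first satisfies $N_{k+1}/N_k\to1$ and $\sum_k(\log N_k)^{-1-\varepsilon}<\infty$ for every $\varepsilon>0$. The second satisfies $n_k/n_{k-1}\ge k$ and $L_{n_k}\sim2\log k$. Write $[D]_a$ for the $a$-Hölder seminorm on $[0,1]$.

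**Lemma 3.1 (Maximal estimates).**

(a) *If $F\in L^2$ has no chaos components of order below $j\ge1$, then $\sum_{t\le k}F(X_t)=O(k^a)$ a.s. for every $a>\max\{1/2,1-\alpha j/2\}$.*

(b) *Let $D_n$ be continuous processes in the $m$th chaos such that $\|D_n(x)-D_n(y)\|_2\le\varepsilon L_n^{-m/2}|x-y|^a$ for all large $n$. If $0\le a'<a$, then $\limsup_k[D_{N_k}]_{a'}\le C\varepsilon$ a.s., where $C=C(m,a,a')$.*

*Proof.* (a) Choose $a_0$ strictly between the stated maximum and $a$. By (2.2), a sum of $l$ consecutive terms has $L^2$ norm at most $Cl^{a_0}$. Binary decomposition gives
$$
\Bigl\|\max_{k\le2^i}\Bigl|\sum_{t\le k}F(X_t)\Bigr|\Bigr\|_2\le C\sum_{l\le i}2^{(i-l)/2}2^{la_0}\le C2^{ia_0}.
$$
Apply Chebyshev's inequality and Borel–Cantelli.

(b) By dyadic chaining, $[D_n]_{a'}\le C\sum_{i\ge0}2^{ia'}\Delta_i$, where $\Delta_i$ is the largest increment over a dyadic interval of length $2^{-i}$. Take $q=L_n$. For large $n$, hypercontractivity bounds the $L^q$ norm of the right side by
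$$
C\varepsilon\sum_i2^{i(a'-a+1/q)}\le C'\varepsilon.
$$
Hence $\mathbb P([D_n]_{a'}>eC'\varepsilon)\le e^{-L_n}=(\log n)^{-2}$, which is summable along $N_k$. ∎

### 3.2. Shifted measures

The next two lemmas serve both for the lower half of the LIL and for the bound over arbitrary weights. The first adapts the truncated second-moment method for mixtures used in signal detection (Ingster, 1997).

**Lemma 3.2 (Recurrence of shifts).** *Let $\phi=Kf\in\mathcal B_d$ with $\mathcal E(f)<1$. There are probability measures $\mathbb Q_n$ with the following properties.*

(a) *Under $\mathbb Q_n$, the sequence $(X_t)$ has the $\mathbb P$-law of $(X_t+s_{n,t})$, where the $s_{n,t}$ are deterministic and*
$$
\max_{1\le t\le n}\bigl|s_{n,t}/\delta_n-\Sigma^{1/2}\phi(t/n)\bigr|\to0.
$$

(b) *For arbitrary events $A_k$, $\ \mathbb P(A_k\text{ infinitely often})\ge\liminf_k\mathbb Q_{n_k}(A_k)$.*

*Proof.* Let $h=\Sigma^{-1/2}f$, using the Moore–Penrose inverse. Define
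$$
\eta_n:=\frac{\delta_n}{\rho(n)}\int_0^1h(y)\cdot X_{\lceil ny\rceil}\,dy,\qquad
\frac{d\mathbb Q_n}{d\mathbb P}:=\exp\bigl(\eta_n-\tfrac12\mathbb E\eta_n^2\bigr).
$$
The Cameron–Martin shift is $s_{n,t}=\mathbb E[X_t\eta_n]=\delta_n\int K_n(t/n,y)h(y)\,dy$. Thus (a) follows from (3.1).

For $n'\le n$,
$$
\mathbb E[\eta_{n'}\eta_n]=\frac{\delta_{n'}}{\rho(n')}\int_0^1h(y)\cdot s_{n,\lceil n'y\rceil}\,dy.
$$
Taking $n'=n$ shows that $\mathbb E\eta_n^2/L_n$ converges to the energy of the projection of $f$ onto the range of $\Sigma$. This energy is at most $\mathcal E(f)$. In general the right side is $O(L_n\{\rho(n)/\rho(n')\}^{1/2})$, so Potter's bound gives
$$
\max_{j<k}|\mathbb E[\eta_{n_j}\eta_{n_k}]|\to0.
$$

Fix $a\in(\mathcal E(f),1)$. Let $\Lambda_k:=d\mathbb Q_{n_k}/d\mathbb P$ and $\widetilde\Lambda_k:=\Lambda_k\mathbf 1\{\Lambda_k\le k^a\}$. Under $\mathbb Q_{n_k}$, the variable $\log\Lambda_k$ is normal, with mean at most $(\mathcal E(f)+o(1))\log k$ and variance $O(\log k)$. Hence $\mathbb E\widetilde\Lambda_k\to1$. Also,
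$$
\mathbb E\widetilde\Lambda_k^2\le k^a,\qquad\mathbb E[\widetilde\Lambda_j\widetilde\Lambda_k]\le\exp\mathbb E[\eta_{n_j}\eta_{n_k}]=1+o(1)\quad(j<k).
$$
It follows that $\overline\Lambda_J:=J^{-1}\sum_{J<k\le2J}\widetilde\Lambda_k\to1$ in $L^2$. Therefore
$$
\mathbb P\Bigl(\bigcup_{k>J}A_k\Bigr)\ge\mathbb E\Bigl[\overline\Lambda_J;\bigcup_{k>J}A_k\Bigr]-o(1)\ge\frac1J\sum_{J<k\le2J}\mathbb Q_{n_k}(A_k)-o(1).
$$
Let $J\to\infty$. ∎

For deterministic weights, put
$$
\sigma_n^2:=\sum_{s,t=1}^nw_{n,s}w_{n,t}\,\rho(t-s)^m.
$$

**Lemma 3.3 (The score under a shift).** *Let $\phi$ and $\mathbb Q_n$ be as in Lemma 3.2. Let $w_{n,t}\ge0$ be deterministic, with $\sum_tw_{n,t}\le1$. There are random vectors $\widetilde S_n$ with $\mathbb Q_n(\widetilde S_n\ne S_n)\to0$ such that*
$$
\mathbb E_{\mathbb Q_n}\frac{\widetilde S_n}{\delta_n^m}=\sum_tw_{n,t}\,\mathcal J(\phi(t/n))+o(1),\qquad
\operatorname{tr}\operatorname{Cov}_{\mathbb Q_n}\frac{\widetilde S_n}{\delta_n^m}\le C\sum_{j=1}^m\Bigl(\frac{\sigma_n}{\delta_n^m}\Bigr)^{2j/m}.
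$$

*Proof.* Define $\widetilde S_n$ and $\widetilde G$ by replacing $g$ with $\widetilde g(x):=g(x)\mathbf 1\{|x|\le\log n\}$ in $S_n$ and (2.1). A union bound gives $\mathbb Q_n(\widetilde S_n\ne S_n)\to0$.

Let $|u|\le C\delta_n$. Then
$$
\mathbb E|\widetilde g(X_0+u)|^2\le e^{|u|\log n}\|g\|_2^2=O(1).
$$
Apply Cauchy–Schwarz to the middle expression in (2.1) and to its derivatives. This shows that the derivatives of $G-\widetilde G$ of orders $0,\dots,m$ at $u$ are $O(1/n)=o(\delta_n^m)$. Thus $\widetilde G(u)=G_m(u)+o(\delta_n^m)$, which gives the mean.

The Hermite coefficients of $\widetilde g(\cdot+u)$ are the Taylor coefficients of $\widetilde G$ at $u$. Its component of order $j<m$ therefore has $L^2$ norm $O(\delta_n^{m-j})$. Apply (2.2) to each of these components, and once more to the sum of the components of order at least $m$. We obtain
$$
\operatorname{tr}\operatorname{Cov}_{\mathbb Q_n}\widetilde S_n\le C\sum_{j=1}^m\delta_n^{2(m-j)}\sum_{s,t}w_{n,s}w_{n,t}\,\rho(t-s)^j.
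$$
By Hölder's inequality, the inner sum is at most $\sigma_n^{2j/m}$. ∎

### 3.3. Cluster set of the score path

For $0\le x\le1$, define
$$
Y_n(x):=\delta_n^{-m}\int_0^xg(X_{\lceil ny\rceil})\,dy,\qquad Y_\phi(x):=\int_0^x\mathcal J(\phi(y))\,dy.
$$

**Theorem 3.4 (Functional LIL without spectral assumptions).** *Almost surely there is $C<\infty$ such that, for all $n\ge3$ and $x,y\in[0,1]$,*
$$
|Y_n(x)|\le Cx^\gamma,\qquad|Y_n(x)-Y_n(y)|\le C\bigl(|x-y|+1/\log n\bigr)^\gamma.\tag{3.2}
$$
*Moreover, almost surely $\{Y_n\}$ is relatively compact in $C([0,1];\mathbb R^p)$, and its cluster set is the closure of $\{Y_\phi:\phi\in\mathcal B_d\}$.*

*Proof.* As in Taqqu (1977) and Moldavskaya (2026a), we first isolate the leading chaos. Let $T_n$ be the $m$th chaos component of $Y_n$.

*Step 1: higher chaoses.* The sequence $n\delta_n^m$ is regularly varying with index $1-\alpha m/2>\gamma$. Lemma 3.1(a) with $j=m+1$ therefore gives, almost surely and for some $\varepsilon>0$,
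$$
|Y_n(x)-T_n(x)|\le C\,\frac{(nx)^\gamma}{n\delta_n^m}\le Cn^{-\varepsilon}x^\gamma.
$$

*Step 2: compactness.* By (2.3) and (3.1),
$$
\|T_n(x)-T_n(y)\|_2\le CL_n^{-m/2}|x-y|^{1-\alpha'm/2}.
$$
Lemma 3.1(b) shows that $[T_{N_k}]_\gamma$ is almost surely bounded. For $N_{k-1}<n\le N:=N_k$ we have
$$
T_n(x)=\frac{N\delta_N^m}{n\delta_n^m}\,T_N(nx/N),
$$
and both $n/N$ and the prefactor tend to one. Hence $[T_n]_\gamma$ is bounded and $\|T_n-T_N\|_\infty\to0$. Together with Step 1, this proves (3.2) and relative compactness. It also shows that $\{Y_n\}$ and $\{T_{N_k}\}$ have the same cluster set.

*Step 3: upper inclusion.* Choose $\lambda>1$ with $\alpha'm\lambda<1$. Suppose that $D_n(x)=\int_0^xd_n(y)\,dy$, where $d_n(y)$ lies in the $m$th chaos and $\mathbb E[d_n(x)\cdot d_n(y)]=L_n^{-m}c_n(x,y)$. Hölder's inequality gives
$$
\mathbb E|D_n(x)-D_n(y)|^2\le L_n^{-m}\|c_n\|_{L^\lambda}|x-y|^{2-2/\lambda}.
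$$
By Lemma 3.1(b),
$$
\limsup_k\|D_{N_k}\|_\infty\le C\limsup_n\|c_n\|_{L^\lambda}^{1/2}\qquad\text{a.s.}\tag{3.3}
$$

Let $A=A_J$ be the operator that averages over dyadic intervals of length $2^{-J}$. Put
$$
\overline X_n:=A[X_{\lceil n\,\cdot\,\rceil}],\qquad T_n^J(x):=\delta_n^{-m}\int_0^x{:}G_m(\overline X_n(y)){:}\,dy.
$$
For $D_n=T_n-T_n^J$, formula (2.3) gives
$$
c_n=\Upsilon(K_n)-\Upsilon((A\otimes I)K_n)-\Upsilon((I\otimes A)K_n)+\Upsilon((A\otimes A)K_n).
$$
By (3.1), $K_n\to K\Sigma$ in $L^{m\lambda}([0,1]^2)$. The averaging operators are contractions of this space and converge strongly to the identity as $J\to\infty$. The map $\Upsilon$ is continuous from $L^{m\lambda}$ to $L^\lambda$. Thus (3.3) yields
$$
\lim_{J\to\infty}\limsup_k\|T_{N_k}-T^J_{N_k}\|_\infty=0\qquad\text{a.s.}\tag{3.4}
$$

Now fix $J$. The function $\overline X_n/\rho(n)^{1/2}$ is a Gaussian vector in a finite-dimensional space of step functions, equipped with the $L^2$ inner product. Its covariance operator $\mathsf C_n$ converges to $\mathsf C:=\Sigma AK$. Write the vector as $\mathsf C_n^{1/2}\zeta_n$, with $\zeta_n$ standard normal on the range of $\mathsf C_n$. Borel–Cantelli gives $\limsup_k|\zeta_{N_k}|^2/L_{N_k}\le1$. Hence $\overline X_{N_k}/\delta_{N_k}$ is bounded, and each of its limit points has the form $\mathsf Ch$ with $\langle h,\mathsf Ch\rangle\le1$. With $f=\Sigma^{1/2}h$, such a point equals $\Sigma^{1/2}A\phi$, where $\phi=Kf\in\mathcal B_d$.

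Along $N_k$, replacing ${:}G_m(\overline X_n){:}$ by $G_m(\overline X_n)$ causes an error $O(\delta_n^m/L_n)$, because each Wick contraction contributes $O(\rho(n))$ in place of $O(\delta_n^2)$. Every limit point of $T^J_{N_k}$ is therefore $Y_{A\phi}$ for some $\phi\in\mathcal B_d$.

It remains to remove $A$. Let $\phi\in\mathcal B_1$, let $h$ be bounded, and let $m'$ be conjugate to $m$. Cauchy–Schwarz for $\mathcal E$ and Hölder's inequality give
$$
\Bigl|\int h\phi\Bigr|^2\le\mathcal E(h)\le\|K\|_{L^m}\|h\|_{m'}^2,
$$
$$
\Bigl|\int h(\phi-A\phi)\Bigr|^2\le\mathcal E(h-Ah)\le\|(I-A)^{\otimes2}K\|_{L^m}\|h\|_{m'}^2.
$$
Apply this to each coordinate. Then $\mathcal B_d$ is bounded in $L^m$, and $A_J\phi\to\phi$ in $L^m$ uniformly on $\mathcal B_d$. Consequently $\sup_\phi\|Y_{A_J\phi}-Y_\phi\|_\infty\to0$. With (3.4), this proves the upper inclusion.

*Step 4: lower inclusion.* Let $\phi=Kf$ with $\mathcal E(f)<1$, and fix $x$. Apply Lemma 3.3 with $w_{n,t}$ equal to the length of $((t-1)/n,t/n]\cap[0,x]$. Here $\sigma_n^2=O(\rho(n)^m)=o(\delta_n^{2m})$, so $Y_n(x)\to Y_\phi(x)$ in $\mathbb Q_n$-probability.

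By Lemma 3.2(b), almost surely $Y_{n_k}$ comes infinitely often within any given distance of $Y_\phi$ on any given finite set of rationals. Relative compactness makes $Y_\phi$ a cluster point. A countable family of such $Y_\phi$ is dense in the claimed set, which completes the proof. ∎

## 4. Exact LIL for the learning error

### 4.1. Regular arrays

Put
$$
\overline w_n(x):=n\,w_{n,\lceil nx\rceil},\qquad\beta_n(x):=x\,(1-x+1/\log n).
$$
We call an array *regular with profile $w$* if $\overline w_n\to w$ in $L^1[0,1]$ and
$$
C_w:=\sup_{n\ge3}\sum_{t=1}^{n-1}n\,|w_{n,t+1}-w_{n,t}|\,\beta_n(t/n)^{1/2}<\infty.\tag{4.1}
$$
This includes $w_{n,t}\propto w(t/n)$ for every probability density $w$ of bounded variation. It also allows singularities at both ends of the sample.

**Lemma 4.1 (Summation by parts).** *Let the array be regular. Let $D$ be absolutely continuous, with $|D(x)|\le\eta x^{1/2}$ and $|D(1)-D(x)|\le\eta(1-x+1/\log n)^{1/2}$ on $[0,1]$. Then*
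$$
\Bigl|\int_0^1\overline w_n\,dD\Bigr|\le(3+\sqrt3\,C_w)\,\eta.
$$

*Proof.* Since $\int\overline w_n=1$, some non-grid point $x_0\in(1/3,2/3)$ has $\overline w_n(x_0)\le3$. With $j_t:=n(w_{n,t+1}-w_{n,t})$,
$$
\int\overline w_n\,dD=\overline w_n(x_0)D(1)+\sum_{t/n>x_0}j_t\{D(1)-D(t/n)\}-\sum_{t/n<x_0}j_tD(t/n).
$$
Now use $1-x+1/\log n\le3\beta_n(x)$ for $x>x_0$, and $x\le3\beta_n(x)$ for $x<x_0$. ∎

**Proposition 4.2 (Linearization).** *There is a countable family $\mathcal F\subset L^2$ with the following property, valid outside a fixed null set. Suppose that, along some sequence of values of $n$,*
$$
\sum_tw_{n,t}F(X_t)\to\mathbb EF(X_0)\qquad\text{for every }F\in\mathcal F.\tag{4.2}
$$
*Then, along that sequence, $\widehat\theta_n\to\theta_0$ and eventually*
$$
S_n=-\overline V_n(\widehat\theta_n-\theta_0),\qquad\text{with }\overline V_n\to V.\tag{4.3}
$$
*On one event of probability one, (4.2) holds along all $n$ for every regular array.*

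*Proof.* The first part is the usual argument, as in Moldavskaya (2026b, Proposition 4.1). Let $\mathcal F$ consist of $\Xi$, the losses at a countable dense subset of $\Theta$, and the Hessian entries at $\theta_0$. By (L2) and (4.2), the empirical risks converge uniformly to $R$. Then (L1) gives consistency.

Whenever $\widehat\theta_n\in\Theta_0$, the empirical gradient vanishes at $\widehat\theta_n$. Taylor's formula gives the identity in (4.3), where $\overline V_n$ is the empirical Hessian averaged over the segment from $\theta_0$ to $\widehat\theta_n$. This matrix differs from the empirical Hessian at $\theta_0$ by at most $|\widehat\theta_n-\theta_0|\sum_tw_{n,t}\Xi(X_t)$. Hence it converges to $V$.

For the last assertion, let $D(x)=\int_0^x\{F(X_{\lceil ny\rceil})-\mathbb EF(X_0)\}\,dy$. By Lemma 3.1(a), almost surely $|D(x)|\le Cn^{a-1}x^a$ for some $a\in(1/2,1)$. Lemma 4.1 then applies to every regular array, with $\eta=2Cn^{a-1}(\log n)^{1/2}\to0$. ∎

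### 4.2. The learning curve and the sharp constant

**Theorem 4.3 (Functional LIL for the learning curve).** *There is an event of probability one on which the following holds for every regular array, with profile $w$, and every $\varepsilon\in(0,1)$. The curves*
$$
s\mapsto\delta_n^{-m}\bigl(\widehat\theta_{\lfloor ns\rfloor}-\theta_0\bigr),\qquad\varepsilon\le s\le1,
$$
*form a relatively compact sequence in the uniform norm. Their cluster set is the closure of*
$$
\Bigl\{s\mapsto-V^{-1}\int_0^1w(x)\,\mathcal J(\phi(sx))\,dx:\ \phi\in\mathcal B_d\Bigr\}.
$$

*Proof.* Work on the events of Theorem 3.4 and Proposition 4.2. Put
$$
\Psi_n(s):=\delta_n^{-m}S_{\lfloor ns\rfloor},\qquad\Psi_\phi(s):=\int_0^1w(x)\,\mathcal J(\phi(sx))\,dx.
$$
Every $Y_\phi$ is a cluster point of $\{Y_n\}$, so it satisfies (3.2) with the same constant.

For $l=\lfloor ns\rfloor$, let $D(x):=(n/l)(Y_n-Y_\phi)(lx/n)$. Set $\Delta:=\|Y_n-Y_\phi\|_\infty$ and $\vartheta:=1-1/(2\gamma)>0$. Since $\min\{\Delta,z^\gamma\}\le\Delta^\vartheta z^{1/2}$, the function $D$ satisfies the hypothesis of Lemma 4.1 at sample size $l$, with $\eta=C\Delta^\vartheta$. Therefore
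$$
\Bigl|\Psi_n(s)-\int_0^1\overline w_l(x)\,\mathcal J(\phi(lx/n))\,dx\Bigr|\le C\Delta^\vartheta.
$$
For fixed $\phi$, the integral converges to $\Psi_\phi(s)$ uniformly in $s$, because $\phi$ is continuous and $\overline w_l\to w$ in $L^1$. Hence
$$
\|\Psi_n-\Psi_\phi\|_\infty\le C\|Y_n-Y_\phi\|_\infty^\vartheta+o(1),
$$
with $C$ independent of $\phi$.

Suppose that $Y_n\to Y$ along a subsequence. Since $Y$ is a limit of paths $Y_\phi$, the last bound shows that $\Psi_n$ is Cauchy along this subsequence, with limit in the closure of $\{\Psi_\phi\}$. If $Y=Y_\phi$, the limit is $\Psi_\phi$. Theorem 3.4 and (4.3) finish the proof. ∎

For a probability density $w$ on $[0,1]$, define
$$
\mathcal W_m(w):=\sup_{\phi\in\mathcal B_1}\int_0^1w\,|\phi|^m.
$$
For power profiles, this interval form of the constant appears in Moldavskaya (2026d, Section 3).

**Theorem 4.4 (Exact LIL and cluster geometry).** *On the event of Theorem 4.3, the cluster set $\mathcal K(w)$ of $\delta_n^{-m}(\widehat\theta_n-\theta_0)$ satisfies*
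$$
\mathcal W_m(w)\,\mathcal C\ \subset\ \mathcal K(w)\ \subset\ \mathcal W_m(w)\operatorname{conv}\mathcal C.\tag{4.4}
$$
*Consequently,*
$$
\limsup_{n\to\infty}\frac{\|\widehat\theta_n-\theta_0\|}{\delta_n^m}=M\,\mathcal W_m(w),
$$
$$
\limsup_{n\to\infty}\frac{R(\widehat\theta_n)-R(\theta_0)}{\delta_n^{2m}}=\frac{\mathcal W_m(w)^2}2\max_{|u|\le1}\mathcal J(u)^\top V^{-1}\mathcal J(u).
$$

*Proof.* We first show that the supremum defining $\mathcal W_m(w)$ may be restricted to nonnegative functions. Let $\phi\in\mathcal B_1$ and $v=\min\{w,\tau\}$, and assume $\int v|\phi|^m>0$. Put $h=v|\phi|^{m-1}$ and $\phi_0=Kh/\mathcal E(h)^{1/2}$. Then $\phi_0\in\mathcal B_1$ is nonnegative, and
$$
\int v|\phi|^m\le\mathcal E(h\operatorname{sgn}\phi)^{1/2}\le\mathcal E(h)^{1/2}=\int h\phi_0\le\Bigl(\int v|\phi|^m\Bigr)^{1-1/m}\Bigl(\int v\phi_0^m\Bigr)^{1/m}.
$$
Thus $\int v|\phi|^m\le\int w\phi_0^m$, and the claim follows as $\tau\to\infty$.

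Taking $\phi=u\phi_0$ with $|u|\le1$ in Theorem 4.3 shows that $(\int w\phi_0^m)\,\mathcal C\subset\mathcal K(w)$. Since $\mathcal K(w)$ is compact, $\mathcal W_m(w)$ is finite and the first inclusion holds.

For the second inclusion, let $\phi=Kf\in\mathcal B_d$. If $m\ge2$, Minkowski's inequality gives
$$
\Bigl(\int w|\phi|^m\Bigr)^{2/m}\le\sum_{i=1}^d\Bigl(\int w|\phi_i|^m\Bigr)^{2/m}\le\mathcal W_m(w)^{2/m}\sum_{i=1}^d\mathcal E(f_i)\le\mathcal W_m(w)^{2/m}.
$$
The inclusion follows because $-V^{-1}\mathcal J(\phi(x))\in|\phi(x)|^m\,\mathcal C$ and $0\in\mathcal C$. If $m=1$, it follows from the linearity of $\mathcal J$ and the bound $|\int w\phi|^2\le\mathcal W_1(w)^2\sum_i\mathcal E(f_i)$.

The first limsup follows from (4.4). For the second, take $\|z\|^2=z^\top Vz/2$ and apply Taylor's formula to $R$. ∎

**Remark 4.5 (Regularly varying weights).** Let $w_{n,t}\propto a_t$, where $a_t$ is deterministic and regularly varying with index $-\kappa>-1/2$. By the smooth variation theorem, $a_t=e_t\widetilde a_t$ with $e_t\to1$ and $|\widetilde a_{t+1}-\widetilde a_t|\le C\widetilde a_t/t$. By Karamata's theorem, the array proportional to $\widetilde a_t$ is regular with profile $(1-\kappa)x^{-\kappa}$.

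The factor $e_t$ can be absorbed into the loss. Lemma 3.1(a) and Steps 1 and 2 above use only upper bounds on covariances, so they allow bounded deterministic multipliers. The resulting change in $T_n$ tends to zero by (3.3), applied with $c_n=(e_{\lceil nx\rceil}-1)(e_{\lceil ny\rceil}-1)\Upsilon(K_n)$. Thus Theorem 3.4 holds for $e_tg(X_t)$, and Theorems 4.3 and 4.4 hold for the weights $a_t$. In particular, (1.1) needs neither spectral assumptions nor smooth weights.

## 5. Optimal weighting at every chaos rank

### 5.1. A sharp inequality for Riesz potentials

Write $(a)_k:=a(a+1)\cdots(a+k-1)$. Let
$$
\chi_k(x):=C_k^{(\alpha/2)}(2x-1)\big/C_k^{(\alpha/2)}(1)
$$
be the normalized Gegenbauer polynomials. We use three classical results.

First, the $\chi_k$ form an orthogonal basis of $L^2(w_\alpha)$, and
$$
\int_0^1\chi_k^2\,w_\alpha=\frac{\alpha}{2k+\alpha}\,\frac{k!}{(\alpha)_k},\qquad
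K(w_\alpha\chi_k)=E_\alpha\frac{(\alpha)_k}{k!}\,\chi_k\quad\text{on }[0,1].\tag{5.1}
$$
The first formula is in Szegő (1975, Section 4.7), and the second is due to Pólya and Szegő (1931). In particular, $Kw_\alpha\equiv E_\alpha$.

Second, Laplace's integral (Szegő, 1975, Section 4.10) states that
$$
\chi_k\bigl(\tfrac{1+v}2\bigr)=\mathbb E\bigl(v+i\sqrt{1-v^2}\,\tau\bigr)^k,\qquad-1\le v\le1,\tag{5.2}
$$
where $\tau$ has density proportional to $(1-\tau^2)^{\alpha/2-1}$ on $(-1,1)$.

Third, we need the sharp Hardy–Littlewood–Sobolev inequality of Lieb (1983) on the circle, in the dual of the Fourier form given by Beckner (1993). For $q>2$ and finitely many real $a_k$,
$$
\Bigl(\int_0^{2\pi}\Bigl|\sum_{k\ge0}a_k\cos k\omega\Bigr|^q\frac{d\omega}{2\pi}\Bigr)^{2/q}\le a_0^2+\frac12\sum_{k\ge1}\frac{(1-1/q)_k}{(1/q)_k}\,a_k^2.\tag{5.3}
$$

**Theorem 5.1 (Sharp potential inequality).** *If $0<\alpha<1$ and $1\le q\le\max\{2,1/\alpha\}$, then every bounded real $f$ satisfies*
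$$
\Bigl(\int_0^1|Kf|^q\,w_\alpha\Bigr)^{2/q}\le E_\alpha\,\mathcal E(f).\tag{5.4}
$$

*Proof.* The operator $h\mapsto K(w_\alpha h)$ is bounded on $L^2(w_\alpha)$ by Schur's test, and (5.1) diagonalizes it. Apply it to the bounded function $f/w_\alpha$ and write $Kf=\sum_ka_k\chi_k$. This gives
$$
E_\alpha\,\mathcal E(f)=\sum_{k\ge0}\frac{k!}{(\alpha)_k}\,a_k^2\int\chi_k^2w_\alpha=a_0^2+\sum_{k\ge1}\frac{\alpha}{2k+\alpha}\Bigl(\frac{k!}{(\alpha)_k}\Bigr)^2a_k^2.\tag{5.5}
$$
Since $(\alpha)_k\le k!$, Parseval's identity proves (5.4) for $q\le2$.

It remains to treat $q=1/\alpha>2$. By Fatou's lemma, it is enough to bound the squared $L^q(w_\alpha)$ norm of a finite sum $\phi=\sum a_k\chi_k$ by the right side of (5.5).

Let $\zeta$ be a random point of the unit disc with density proportional to $(1-|z|^2)^{\alpha/2-1}$. Then $U:=(1+\operatorname{Re}\zeta)/2$ has density $w_\alpha$. Given $\operatorname{Re}\zeta=v$, the imaginary part of $\zeta$ has the law of $\sqrt{1-v^2}\,\tau$. By (5.2),
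$$
\phi(U)=\mathbb E[F(\zeta)\mid U],\qquad\text{where }F(z):=\operatorname{Re}\sum_ka_kz^k.
$$
The function $|F|^q$ is subharmonic, and the law of $\zeta$ is rotation invariant. Jensen's inequality and the monotonicity of circular means give
$$
\int_0^1|\phi|^qw_\alpha\le\mathbb E|F(\zeta)|^q\le\int_0^{2\pi}|F(e^{i\omega})|^q\,\frac{d\omega}{2\pi}.
$$
Using (5.3) with $1/q=\alpha$, we obtain
$$
\Bigl(\int_0^1|\phi|^qw_\alpha\Bigr)^{2/q}\le a_0^2+\frac12\sum_{k\ge1}\frac{(1-\alpha)_k}{(\alpha)_k}\,a_k^2.\tag{5.6}
$$
For $k\ge1$, divide the coefficient of $a_k^2$ in (5.5) by the one in (5.6). Since $(\alpha)_k=\alpha(1+\alpha)_k/(k+\alpha)$, the quotient equals
$$
\frac{2\alpha}{2k+\alpha}\,\frac{(k!)^2}{(\alpha)_k(1-\alpha)_k}=\frac{2k+2\alpha}{2k+\alpha}\prod_{j=1}^k\frac{j^2}{j^2-\alpha^2}>1.
$$
This proves (5.4). ∎

The range $q\le1/\alpha$ covers every rank allowed by (P2).

### 5.2. The optimal weights

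**Theorem 5.2 (Optimal profile and explicit constant).**

(a) *Every probability density $w$ on $[0,1]$ satisfies $\mathcal W_m(w)\ge E_\alpha^{m/2}$, with equality if and only if $w=w_\alpha$ almost everywhere.*

(b) *The array (1.2) is regular with profile $w_\alpha$, and hence (1.3) holds.*

(c) *Equation (1.3) still holds if $\alpha$ in (1.2) is replaced by data-dependent values $\widehat\alpha_n\in(0,1)$ with $\widehat\alpha_n\to\alpha$ a.s. No rate of convergence is needed.*

*Proof.* (a) Let $v=\min\{w,\tau\}$ and $\phi=Kv/\mathcal E(v)^{1/2}$. Jensen's inequality gives
$$
\mathcal W_m(w)\ge\Bigl(\int w\phi\Bigr)^m\ge\mathcal E(v)^{m/2}.
$$
Letting $\tau\to\infty$, we get $\mathcal W_m(w)\ge\mathcal E(w)^{m/2}$. If $\mathcal E(w)<\infty$, the identity $Kw_\alpha\equiv E_\alpha$ gives
$$
\mathcal E(w)=E_\alpha+\mathcal E(w-w_\alpha).
$$
The last term is positive unless $w=w_\alpha$. Finally, Theorem 5.1 with $q=m$ gives $\mathcal W_m(w_\alpha)\le E_\alpha^{m/2}$.

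(b) The weights are proportional to $b_t^{(\alpha-1)/2}$, where $b_t:=\beta_n(t/n)$. We have $b_{\lceil nx\rceil}\ge x(1-x)$ and $b_{\lceil nx\rceil}\to x(1-x)$. By dominated convergence, $n^{-1}\sum_tb_t^{(\alpha-1)/2}$ has a positive finite limit, and $\overline w_n\to w_\alpha$ in $L^1$.

Since $1/2\le b_{t+1}/b_t\le2$,
$$
\bigl|b_{t+1}^{(\alpha-1)/2}-b_t^{(\alpha-1)/2}\bigr|\,b_t^{1/2}\le\sqrt2\,\frac{1-\alpha}{\alpha}\,\bigl|b_{t+1}^{\alpha/2}-b_t^{\alpha/2}\bigr|.
$$
The sequence $b_t$ is unimodal and bounded by one. The sum of the right side over $t$ is therefore bounded, which proves (4.1). Theorem 4.4 and part (a) now give (1.3).

(c) The bounds in (b) are uniform when the exponent ranges over a compact subset of $(0,1)$. The random array is thus almost surely regular with profile $w_\alpha$. Theorem 4.4 applies because its event does not depend on the array. ∎

By (4.4), the convex hull of the cluster set is $\mathcal W_m(w)\operatorname{conv}\mathcal C$. The weights (1.2) are therefore optimal simultaneously for all norms and for the excess risk. They require no knowledge of the rank or the loss.

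## 6. Lower bounds beyond regular weights

### 6.1. Arbitrary deterministic arrays

An arbitrary array may oscillate, concentrate on a few observations, or change abruptly with $n$. The next lemma shows that $\sigma_n$ still measures the size of its score.

**Lemma 6.1 (Anti-concentration).** *There is $c>0$ such that $\mathbb P(|S_n|\ge c\sigma_n)\ge c$ for every $n$ and every deterministic weight array.*

*Proof.* Let $S_n^{[m]}$ be the $m$th chaos component of $S_n$, and put $\varrho(h):=\Upsilon(\Omega(h))$. By (2.3),
$$
\mathbb E|S_n^{[m]}|^2=\sum_{s,t}w_{n,s}w_{n,t}\,\varrho(t-s).
$$
By (P2), $\Upsilon(\Sigma)=\mathbb E|{:}\mathcal J(X_0){:}|^2>0$. Hence there are constants $c,C,h_0>0$ with $\varrho(h)\ge c\rho(h)^m-C\mathbf 1\{|h|\le h_0\}$.

The displayed quadratic form is convex and invariant under shifts of the weight vector. Averaging that vector over $J$ consecutive shifts cannot increase the form. So the form is at least $\sum_{s,t}w_{n,s}w_{n,t}\,\varrho_J(t-s)$, where
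$$
\varrho_J(h):=J^{-2}\sum_{|j|<J}(J-|j|)\,\varrho(h+j).
$$
For $|h|\le J+h_0$,
$$
\varrho_J(h)\ge c\min_{|j|\le2J+h_0}\rho(j)^m-\frac{C(2h_0+1)}J.
$$
Since $\alpha m<1$, we can fix $J$ so large that the right side is positive. For $|h|>J+h_0$ we have $\varrho_J(h)\ge c\min_{|j|<J}\rho(h+j)^m$. Thus $\varrho_J\ge c'\rho^m$ on all of $\mathbb Z$. The weights are nonnegative, so $\|S_n^{[m]}\|_2^2\ge c'\sigma_n^2$.

Hypercontractivity gives
$$
\|S_n^{[m]}\|_2^2=\mathbb E[S_n\cdot S_n^{[m]}]\le3^{m/2}\|S_n\|_{4/3}\,\|S_n^{[m]}\|_2.
$$
Hence $\|S_n\|_{4/3}\ge c''\sigma_n$, while $\|S_n\|_2\le C\sigma_n$ by (2.2). To finish, take $c$ small in
$$
\mathbb E|S_n|^{4/3}\le(c\sigma_n)^{4/3}+\|S_n\|_2^{4/3}\,\mathbb P(|S_n|\ge c\sigma_n)^{1/3}.\qquad∎
$$

**Theorem 6.2 (Optimality among all weight arrays).** *For every deterministic weight array,*
$$
\operatorname*{ess\,sup}\ \limsup_{n\to\infty}\frac{\|\widehat\theta_n-\theta_0\|}{\delta_n^m}\ \ge\ M\,E_\alpha^{m/2},\tag{6.1}
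$$
*and (1.2) attains equality. If $\widehat\theta_n-\theta_0=o_{\mathbb P}(\delta_n^m)$, then the limsup is at least $ME_\alpha^{m/2}$ almost surely. This applies to every array whose error is $O_{\mathbb P}(\rho(n)^{m/2})$.*

*Proof.* If the limsup is infinite with positive probability, (6.1) is trivial. For both assertions we may therefore assume that $\widehat\theta_n-\theta_0=O_{\mathbb P}(\delta_n^m)$.

The identity in (4.3) holds whenever $\widehat\theta_n\in\Theta_0$, and then $|\overline V_n|\le\sum_tw_{n,t}\Xi(X_t)=O_{\mathbb P}(1)$. Thus $S_n=O_{\mathbb P}(\delta_n^m)$, and Lemma 6.1 gives $\sigma_n=O(\delta_n^m)$. Under the $o_{\mathbb P}$ hypothesis, the same argument gives $\sigma_n=o(\delta_n^m)$.

For $F\in L^2$, inequality (2.2) and Hölder's inequality yield
$$
\operatorname{Var}\Bigl(\sum_tw_{n,t}F(X_t)\Bigr)\le C\sigma_n^{2/m}\le C\delta_n^2.
$$
This is summable along $n_k$. Hence (4.2) and (4.3) hold almost surely along $n_k$.

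Choose a unit vector $u\in\mathbb R^d$ and a vector $v$ of dual norm one such that $v\cdot V^{-1}\mathcal J(u)=M$. Put $f_\tau:=E_\alpha^{-1/2}\min\{w_\alpha,\tau\}$, so that $\mathcal E(f_\tau)<1$. By Dini's theorem, $Kf_\tau\uparrow E_\alpha^{1/2}$ uniformly on $[0,1]$. Given $\varepsilon>0$, fix $\tau$ so large that $\phi:=u\,Kf_\tau$ satisfies
$$
v\cdot V^{-1}\mathcal J(\phi(x))\ge ME_\alpha^{m/2}-\varepsilon\qquad\text{for all }x\in[0,1].
$$
Because this holds at every $x$, it is preserved by averaging with any weights.

By Lemma 3.3, the variable $v\cdot V^{-1}\widetilde S_n/\delta_n^m$ has $\mathbb Q_n$-mean at least $ME_\alpha^{m/2}-2\varepsilon$ for large $n$. Its $\mathbb Q_n$-variance $\nu_n$ is bounded, and it tends to zero under the $o_{\mathbb P}$ hypothesis. Cantelli's inequality gives
$$
\mathbb Q_n\bigl(v\cdot V^{-1}S_n\ge(ME_\alpha^{m/2}-3\varepsilon)\,\delta_n^m\bigr)\ge\frac{\varepsilon^2}{\varepsilon^2+\nu_n}-o(1).
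$$
By Lemma 3.2(b), these events occur infinitely often along $n_k$ with positive $\mathbb P$-probability. That probability is one if $\nu_n\to0$. By (4.3), along $n_k$ we have almost surely
$$
v\cdot V^{-1}S_n\le(1+o(1))\,\|\widehat\theta_n-\theta_0\|.
$$
Letting $\varepsilon\downarrow0$ proves both lower bounds. Equality for (1.2) is Theorem 5.2(b). ∎

**Remark 6.3 (The essential supremum is needed).** Let $d=1$, $\Sigma=1$, $\alpha<1/2$ and $\ell(\theta;x)=(\theta-x^2)^2/2$. Then $m=2$, $\mathcal C=[0,1]$ and $M=1$. For large $n$, use the weights $(1-\delta_n^2)w^\star_{n,t}+\delta_n^2\mathbf 1\{t=1\}$. The cluster set of $\delta_n^{-2}(\widehat\theta_n-1)$ is then $X_1^2-1+[0,E_\alpha]$. Since $E_\alpha>1$, the limsup is smaller than $E_\alpha$ on the event $\{|X_1|<1\}$, although its essential supremum is infinite.

### 6.2. Arbitrary learning algorithms at rank one

Consider the scalar model of Remark 2.1 with an unknown level $\mu$ in an open interval $I$:
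$$
Z_t=\Phi(\xi_t+\mu,\dots,\xi_{t-r}+\mu).
$$
Assume that (L1)–(L3) hold at each $\mu\in I$ and that the target $\theta_0(\mu)$ is continuously differentiable. We do not impose (P2) here. Let $v_n$ be the variance of the best linear unbiased estimator of $\mu$ from $n$ consecutive values of $\xi_t+\mu$. Assume that
$$
v_n\sim E_\alpha\,\rho(n).\tag{6.2}
$$
The variance formula of Adenstedt (1974) gives (6.2) for fractional Gaussian noise and for stationary invertible FARIMA sequences.

**Theorem 6.4 (Pathwise efficiency).** *Let $\widetilde\theta_n$ be arbitrary measurable functions of $Z_1,\dots,Z_n$. For Lebesgue-almost every $\mu\in I$,*
$$
\limsup_{n\to\infty}\frac{|\widetilde\theta_n-\theta_0(\mu)|}{\delta_n}\ge E_\alpha^{1/2}\,|\theta_0'(\mu)|\qquad\text{a.s.}
$$
*At every $\mu$ with $\theta_0'(\mu)\ne0$, the rank is one and ERM with the weights (1.2) attains equality.*

*Proof.* Let $\mu$ be standard normal and independent of $\xi$. Put
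$$
\mathcal G_k:=\sigma(\xi_t+\mu:1-r\le t\le n_k),\qquad\mu_k:=\mathbb E[\mu\mid\mathcal G_k].
$$
The variance of $\mu-\mu_k$ is $\pi_k=v_{n_k+r}/(1+v_{n_k+r})$. By (6.2), $\pi_{k+1}/\pi_k\to0$ and $2\pi_k\log k\sim E_\alpha\delta_{n_k}^2$.

Choose $\mathcal G_k$-measurable signs $\epsilon_k$ such that, whenever $\mu_k\in I$,
$$
\epsilon_k\,\theta_0'(\mu_k)\cdot\bigl(\theta_0(\mu_k)-\widetilde\theta_{n_k}\bigr)\ge0.
$$
The increment $\mu_{k+1}-\mu_k$ is centered Gaussian and independent of $\mathcal G_k$. The variables $\epsilon_k(\mu_{k+1}-\mu_k)/(\pi_k-\pi_{k+1})^{1/2}$ are therefore independent and standard normal. Also, Borel–Cantelli gives $\mu-\mu_{k+1}=O((\pi_{k+1}\log k)^{1/2})=o(\delta_{n_k})$ a.s. It follows that
$$
\limsup_k\epsilon_k(\mu-\mu_k)/\delta_{n_k}=E_\alpha^{1/2}\qquad\text{a.s.}
$$
On $\{\mu\in I\}$ we eventually have $\mu_k\in I$, and then
$$
|\theta_0'(\mu_k)|\,|\theta_0(\mu)-\widetilde\theta_{n_k}|\ge\epsilon_k\,\theta_0'(\mu_k)\cdot\bigl(\theta_0(\mu)-\theta_0(\mu_k)\bigr)=\epsilon_k(\mu-\mu_k)\bigl(|\theta_0'(\mu)|^2+o(1)\bigr).
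$$
Fubini's theorem gives the lower bound for almost every $\mu$.

Finally, fix $\mu$ and define $G$ and $V$ at that level. As $\mu'\to\mu$, the first-order condition at $\mu'$ and (L2) give
$$
0=G((\mu'-\mu)\mathbf b)+(V+o(1))\bigl(\theta_0(\mu')-\theta_0(\mu)\bigr).
$$
Hence $\theta_0'(\mu)=-V^{-1}G_1(\mathbf b)$, where $G_1$ is the linear part of $G$. If this vector is nonzero, then (P2) holds with $m=1$, and $M=|\theta_0'(\mu)|$ for the Euclidean norm. Apply (1.3). ∎

## 7. Machine-learning examples

### 7.1. One-step linear prediction

Predict $\xi_t$ by $\theta\xi_{t-1}$ under squared loss, with $\alpha<1/2$, and let $\rho_1:=\mathbb E[\xi_0\xi_1]$. Moldavskaya (2026b, Proposition 7.1) shows that $\theta_0=\rho_1$, $m=2$ and $V=1$, with low-frequency coefficient $\rho_1-1$. Thus $\mathcal C=[0,1-\rho_1]$. With the weights (1.2), the cluster set of
$$
\frac{\widehat\theta_n-\rho_1}{2\rho(n)\log\log n}
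$$
is almost surely the explicit interval $[0,(1-\rho_1)E_\alpha]$.

### 7.2. Learning a second-moment matrix

Let $X_t$ have $d$ independent coordinates with a common long-memory covariance, so that $\Sigma=I_d$, and let $\alpha<1/2$. Fit a symmetric matrix $\theta$ using half the squared Frobenius distance to $X_tX_t^\top$. Then $\theta_0=I_d$, $V$ is the identity, and $\mathcal J(u)=-uu^\top$.

With the weights (1.2), the convex hull of the cluster set consists of all positive semidefinite matrices of trace at most $E_\alpha$. The leading error thus spans the whole parameter space, whereas a scalar input confines it to a line.

### 7.3. Comparison with power weights

The table compares the optimal constant with the smallest power-weight values reported in the supplement to Moldavskaya (2026b).

| $(m,\alpha)$ | Best reported power weight | $E_\alpha^{m/2}$ |
|---|---|---|
| $(2,\,0.45)$ | 2.353 | 2.304 |
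| $(3,\,0.30)$ | 2.193 | 2.120 |

The gains are a few percent. Theorem 6.2 shows that no further gain can be guaranteed by deterministic nonnegative reweighting.

## 8. Discussion

The two halves of the optimality result describe the same excursion. Along rare sample sizes, the Gaussian input behaves as if it were shifted by a constant of size $E_\alpha^{1/2}\delta_n$ over the whole sample. Weights summing to one cannot average such a shift away. Theorem 5.1 shows that, under beta weights, no other excursion of the same probabilistic cost has a larger effect at any rank $m<1/\alpha$.

Several restrictions remain. We assume a smooth loss, a symmetric limit $\Sigma$, and $\alpha m<1$. The optimal weights require $\alpha$ or a strongly consistent estimate of it. Theorem 6.2 concerns deterministic nonnegative weights, and data-dependent weights are covered only when they are regular. The comparison with all learning algorithms is proved only at rank one.
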